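\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title{Nearly Tight Bounds for Monotone Value Iteration on Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotone Value Iteration}
\institute{}
\maketitle

\begin{abstract}
Value Iteration (VI) for Markov decision processes (MDPs) can need exponentially many Bellman updates. Chatterjee, JafariRaviz, Saona and Svoboda asked how far preprocessing can reduce this number, and obtained a subexponential bound for Markov chains by guessing values. Bellman updates, rounding, and bisection on guesses are all monotone operations. We bound the number of monotone operations needed for weighted reachability in $n$-state MDPs where every strategy reaches a target almost surely. The preprocessing may read the graph and the probabilities, but not the target weights, which lie in $[0,1]$.

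First, after a polynomial-time preprocessing, VI with guessing achieves additive error $\eps$ in $n^{O(\sqrt{\log(n/\eps)})}$ monotone operations, however small the probabilities are. Second, for $\eps=1/n$, every monotone straight-line program needs $n^{\Omega(\sqrt{\log n/\log\log n})}$ operations in the worst case, even after unlimited preprocessing. For all $2^{-n}\le\eps\le1/n$, our bounds agree up to a factor $O(\log\log n)$ in the exponent. When the input specifies which decision edges are present, the superpolynomial lower bound holds already for constant error.
\end{abstract}

\section{Introduction}

\paragraph{Markov Decision Processes.}
In a Markov decision process (MDP), the next state is chosen either by a controller or by chance~\cite{Put}. A Markov chain (MC) is the case without choices. Under the weighted reachability objective, a play ends at a target and pays the weight of that target. The value is the largest expected payoff that the controller can secure.

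\paragraph{Value Iteration and Guessing.}
Value Iteration (VI) repeatedly replaces the estimate at a state by the maximum or the average of the estimates at its successors. It may need exponentially many of these Bellman updates, and so may its standard refinements~\cite{HM,HK,QK}. Chatterjee, JafariRaviz, Saona and Svoboda~\cite{CJSS} broke this barrier for MCs. They select $O(\sqrt n)$ of the $n$ states, guess their values by nested bisection, and check the guesses by VI. For weights in $[0,1]$, error $\eps$ and smallest probability $\delta_{\min}$, this takes $(n\log(1/\eps)/\delta_{\min})^{O(\sqrt n)}$ updates. They ask whether preprocessing can break the barrier for MDPs too.

\paragraph{Monotonicity.}
A count of Bellman updates is informative only if the work between them is restricted, since linear programming needs no updates at all. We use the restriction that is characteristic of VI: raising an argument of an operation never lowers its result. This property is what makes iterates valid bounds and allows updates in any order. Maxima, minima, averages, rounding and thresholds have it. So does bisection on a guess, although it looks like a branching step (Lemma~\ref{lem:bisect}).

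\paragraph{Preprocessing.}
A preprocessing that reads the whole instance could output the value, so part of the instance must be hidden from it. In~\cite{CJSS} it sees only the graph. We hide only the target weights. Our lower bound therefore covers graph-theoretical preprocessing. Our algorithm uses the extra freedom and reads the probabilities.

\paragraph{Question.}
Can preprocessing, guessing, or any other monotone device make VI polynomial on MDPs? If not, what is the best possible bound?

\paragraph{Our Contribution.}
We consider MDPs in which every strategy reaches a target almost surely, weights in $[0,1]$, and straight-line programs of arbitrary monotone binary operations that are fixed before the weights are known.
\begin{itemize}
\item \emph{Guessing VI for MDPs.} After a polynomial-time preprocessing, error $\eps$ is reached with $n^{O(\sqrt{\log(n/\eps)})}$ operations, independently of $\delta_{\min}$ (Theorem~\ref{thm:upper}).
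\item \emph{A nearly matching lower bound.} For $\eps=1/n$, some MDPs require $n^{\Omega(\sqrt{\log n/\log\log n})}$ operations (Theorem~\ref{thm:lower}). More generally, for $2^{-n}\le\eps\le1/n$, the two theorems show that the optimal exponent of $n$ is
\[
\min\bigl\{\sqrt{\log(1/\eps)},\ \log n\bigr\}
\]
up to a factor $O(\log\log n)$.
\item \emph{Constant error.} If the input bits say which decision edges are present, then separating reachability probability at least $2/3$ from at most $1/3$ requires monotone circuits of size $n^{\Omega(\sqrt{\log n/\log\log n})}$ (Corollary~\ref{cor:const}).
\end{itemize}
The lower bound does not apply to non-monotone methods such as policy iteration or linear programming. Nor does it apply to heuristics that choose the next update by comparing current estimates.

\paragraph{Related Works.}
Checking a guess by one Bellman update goes back to~\cite{CMSS}. Without the monotonicity requirement, much has been learned from the study of maximum-norm contractions. Their fixed points can be approximated with polynomially many evaluations~\cite{CLY}. The running time was then made subexponential~\cite{FH}, quasipolynomial~\cite{SF}, and polynomial, the last by the extremal-prices search of OpenAI (see~\cite{ACIT} for an account and an extension). Theorem~\ref{thm:lower} shows that no polynomial method can be made monotone, even for one player.

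Circuits built from maxima and nonnegative linear combinations are studied in~\cite{HL,HS}. The extension-complexity bound of~\cite{HL} is only polynomial for MDPs, which have small linear programs. Our programs are the more general monotone real circuits of~\cite{Pud,HC}. Our lower bound follows the lifting method of Garg, G\"o\"os, Kamath and Sokolov~\cite{GGKS}, in its sunflower form~\cite{LMMPZ,RV}. It rests on a trade-off between memory and rounds of the kind studied in proof complexity~\cite{Raz}. The hard weights come from potential-based reward shaping~\cite{NHR}. The algorithm borrows the grouping of states by time scale from the theory of nearly decomposable chains~\cite{Cou}, and a sampling argument from sparse elimination~\cite{KLPSS}.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are binary and $[n]=\{1,\dots,n\}$. Vectors are compared coordinatewise. The vector $v[s=\gamma]$ is $v$ with coordinate $s$ replaced by $\gamma$.

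\paragraph{Markov Decision Process (MDP).}
An MDP is a tuple $P=(S,E,\delta)$. Its $n$ states are partitioned into decision states $S_d$, probabilistic states $S_p$, and targets $T$. Exactly the states of $N=S\setminus T$ have outgoing edges in $E$. At a decision state the controller picks an edge. At a probabilistic state $s$, each edge $(s,s')$ is taken with probability $\delta(s,s')>0$. Strategies are positional.

We assume that $P$ is \emph{stopping}: every strategy reaches $T$ almost surely from every state. As in~\cite{CJSS}, this can be arranged by collapsing end components and adding a target of weight zero. Decision states then have no self-loops. We remove probabilistic self-loops by renormalizing, which preserves values.

\paragraph{Value and Bellman Update.}
For weights $w\in[0,1]^T$, the value $\val(s)$ is the largest expected weight of the target reached from $s$. The Bellman update of $v\in\RR^S$ at $s$ is $\max_{(s,s')\in E}v(s')$ for $s\in S_d$, and $\sum_{s'}\delta(s,s')v(s')$ for $s\in S_p$. These updates fix $\val$.

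\paragraph{Monotone Programs.}
A \emph{monotone program} is a sequence of gates. The first gates are the inputs $w(t)$, $t\in T$. Each later gate applies to two earlier gates a function $\RR^2\to\RR$ that is nondecreasing in both arguments. The \emph{size} is the number of gates. The program \emph{$\eps$-approximates} $\val(s)$ if a designated gate is within $\eps$ of $\val(s)$ for every $w\in[0,1]^T$. It may depend on $P$ and $\eps$ in any way, and this dependence models preprocessing.

A bisection step guesses $g+\Delta$, runs a test with outcome $o$, and accepts the guess if $o$ exceeds it. This step is a single gate.

\begin{lemma}\label{lem:bisect}
For $\Delta>0$, the function
\[
(g,o)\mapsto\max\bigl\{g,\ \min\{g+\Delta,\ \Delta\lceil o/\Delta\rceil-\Delta\}\bigr\}
\]
is nondecreasing in both arguments. For $g\in\Delta\ZZ$, it equals $g+\Delta$ if $o>g+\Delta$, and $g$ otherwise.
\end{lemma}
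\begin{proof}
It is composed of nondecreasing functions, and $\Delta\lceil o/\Delta\rceil-\Delta$ is the largest multiple of $\Delta$ strictly below $o$.
\qed\end{proof}

\begin{tcolorbox}
\paragraph{The Cost of Monotone VI.}
In the worst case over stopping MDPs with $n$ states, how large must a monotone program be to $\eps$-approximate the value?
\end{tcolorbox}

\section{Guessing Value Iteration for MDPs}

\begin{theorem}\label{thm:upper}
Let $P$ be a stopping MDP with $n\ge2$ states, let $0<\eps\le1/2$, and put $\Lambda=\log(n/\eps)$. There is a monotone program of size
\[
n^{O(\min\{\sqrt\Lambda,\ \log(n\Lambda)\})}
\]
that $\eps$-approximates the values of all states from below. It is built explicitly from $P$, $\eps$, and a metric on $S$ obtained by solving $|E|$ linear programs.
\end{theorem}

\paragraph{Outline.}
We first define the metric. For every weight vector, it describes the time scales of some nearly optimal strategy. We then analyze two constructions, repetition and guessing. Finally, for a parameter $B$, we use the metric to find fewer than $B$ states to guess. Once these are fixed, the remaining states split into blocks that are $B$ times smaller, and VI over the blocks converges quickly.

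Throughout the section, let
\begin{gather*}
W=\lceil2n^3/\eps\rceil,\qquad Z=2n^2W,\qquad L=\lceil16\log n\rceil,\\
\eta_0=\eps Z^{-5L}/2,\qquad \ell=\lceil\log(Z^4/\eta_0)\rceil .
\end{gather*}
Thus $\log Z=O(\Lambda)$ and $\ell=O(\Lambda^2)$.

\subsection{Preprocessing: A Metric on States}

A \emph{flow} is a vector $x\in\RR_{\ge0}^E$ such that, with $\pi(s)=\sum_{s'}x(s,s')$,
\[
\pi(s)=1+\sum_{s'}x(s',s)\quad(s\in N),\qquad
x(s,s')=\delta(s,s')\pi(s)\quad(s\in S_p).
\]
Flows are the expected edge counts of randomized positional strategies when one play starts from each state of $N$~\cite{Put}. The corresponding MC is $M(s,s')=x(s,s')/\pi(s)$. Let $\capa(e)$ be the maximum of $x(e)$ over all flows. It is positive, and it is finite because $P$ is stopping.

\begin{definition}[Distance]
Give each edge $e$ with both ends in $N$ the length $1/\capa(e)$. For $s\ne s'$, let $\dist(s,s')$ be the least $\lambda\le1$ such that an undirected path of these edges, each of length at most $\lambda$, joins $s$ to $s'$. If there is no such $\lambda$, let $\dist(s,s')=1$. Let $\dist(s,s)=0$.
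\end{definition}
This is an ultrametric: $\dist(s,s'')\le\max\{\dist(s,s'),\dist(s',s'')\}$. Hence any two balls are nested or disjoint.

\begin{lemma}\label{lem:mix}
For every $w$, there is a flow $x\ge\capa/W$ whose MC has a value vector $a$ with $\val-\eps/2\le a\le\val$.
\end{lemma}
\begin{proof}
Let $x^*$ be the flow of an optimal strategy. Let $\bar x$ be the average of $|E|$ flows attaining the capacities, so that $\bar x\ge\capa/n^2$. Put $x=(1-\theta)x^*+\theta\bar x$ with $\theta=\eps/(2n)$. The sum $\sum_{s\in N}a(s)=\sum_{s\in N,t\in T}x(s,t)w(t)$ is linear and nonnegative in the flow. Therefore $\sum_{s\in N}(\val(s)-a(s))\le\theta n$, and every term is nonnegative.
\qed\end{proof}

For the analysis, fix $w$ and the resulting $x,\pi,M,a$. The program will not depend on them. For $X\supseteq T$, let $G_X(s,y)$ be the expected number of visits of $M$ to $y$ before $X$, starting from $s$. Let $H_Xu(s)$ be the expectation of a vector $u$ at the first state in $X$. Define $\rho_X(s)=G_X(s,s)/\pi(s)$ outside $X$, and $\rho_X=0$ on $X$. Note that $\rho_X$ decreases as $X$ grows.

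\begin{lemma}\label{lem:metric}
Let $X\supseteq T$ and $s,y\notin X$.
\begin{enumerate}
\item[(a)] $\PP_s(\text{visit $y$ before $X$})\,\rho_X(y)\le\rho_X(s)$.
\item[(b)] The expected total distance travelled from $s$ until $X$ is at most $n^2\rho_X(s)$.
\item[(c)] $\dist(s,X)/n^2\le\rho_X(s)\le\min\{1,\ nW\dist(s,X)\}$.
\item[(d)] The vectors $a$ and $\val$ are $Z$-Lipschitz for $\dist$.
\end{enumerate}
\end{lemma}
Parts (a) and (b) come from a maximum principle, and (c) from the triangle inequality for commute times. The complete proof is in Appendix~\ref{app}.

\subsection{Operators and Repetition}

An \emph{operator} is a map $A\colon\RR^S\to\RR^S$ computed by monotone gates. It is \emph{sound} if always $Av\ge v$, and if $v\le\val+c$ implies $Av\le\val+c$ for every $c\in\RR$. We write $A;A'$ for $A$ followed by $A'$. Composition preserves soundness.

We start from two operators. $\op{Sweep}$ replaces each $v(s)$, $s\in N$, by the maximum of $v(s)$ and its Bellman update. $\op{Spread}$ replaces each $v(s)$ by $\max_y\{v(y)-Z\dist(s,y)\}$. Both have size $O(n^2)$. Both are sound, the second by Lemma~\ref{lem:metric}(d).

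\begin{definition}[Serving]
The \emph{deficit} of a vector $v$ is $a-v$. For $X\supseteq T$ and $s\notin X$, a sound operator \emph{serves $(s,X)$ within $\eta$} if, on every input, the deficits $u$ before and $u'$ after its application satisfy
\[
u'(s)\le H_Xu(s)+\eta\rho_X(s).
\]
\end{definition}
Informally, the operator does at $s$ almost as well as following $M$ until $X$.

\begin{lemma}\label{lem:basic}
The following hold for sound operators.
\begin{enumerate}
\item[(a)] $\op{Sweep}$ serves $(s,S\setminus\{s\})$ within $0$ for all $s\in N$.
\item[(b)] $\op{Spread}$ serves every pair within $Z^2$.
\item[(c)] A composition serves within $\eta$ every pair that one of its parts serves within $\eta$.
\item[(d)] Let $X\subseteq X'$. If $A$ serves $(y,X)$ for all $y\in X'\setminus X$ and $A'$ serves $(s,X')$, all within $\eta$, then $A;A'$ serves $(s,X)$ within $(n+1)\eta$.
\end{enumerate}
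\end{lemma}
\begin{proof}
(a) The update at $s$ is at least $Mv(s)$, and $a(s)=Ma(s)$.
(b) Lemma~\ref{lem:metric}(d) gives $u'(s)\le u(y)+2Z\dist(s,y)$ for all $y$. Average over the first state $y$ in $X$ and apply Lemma~\ref{lem:metric}(b).
(c) Deficits never increase, and $H_X$ is monotone.
(d) We have $H_{X'}H_X=H_X$ and $\rho_{X'}\le\rho_X$. Lemma~\ref{lem:metric}(a) gives $H_{X'}\rho_X(s)\le n\rho_X(s)$.
\qed\end{proof}

Let $\op{Repeat}(A,h)$ be $\op{Spread}$ followed by $h\ell$ applications of $A$.

\begin{lemma}\label{lem:repeat}
Let $X\supseteq T$ and $Y$ be disjoint. For $y\in Y$, let $X\subseteq X_y\subseteq(X\cup Y)\setminus\{y\}$. For $y,y'\in Y$, let $Q(y,y')$ be the probability that, from $y$, the first state in $X_y$ is $y'$. Suppose that
\begin{equation}\label{eq:trace}
\sum_{y\in Y}\sum_{t\ge0}Q^t(y,y)\le h .
\end{equation}
If $A$ serves every $(y,X_y)$ within $\eta\ge\eta_0$, then $\op{Repeat}(A,h)$ serves every $(y,X)$, $y\in Y$, within $2h\eta$.
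\end{lemma}
\begin{proof}
All vectors below are restricted to $Y$. Put $\psi=\sum_{t\ge0}Q^t\rho_X$. We have
\[
\sum_tQ^t(s,y)\le\PP_s(\text{visit $y$ before $X$})\sum_tQ^t(y,y).
\]
Lemma~\ref{lem:metric}(a) and~\eqref{eq:trace} thus give $\rho_X\le\psi\le h\rho_X$. Hence $Q\psi=\psi-\rho_X\le(1-1/h)\psi$.

Let $u$ be the initial deficit, and let $f_t$ be the deficit after $t$ applications of $A$, minus $H_Xu$. Lemma~\ref{lem:basic}(b) gives $f_0\le Z^2\rho_X$. Deficits on $X$ do not increase, so $f_{t+1}\le Qf_t+\eta\rho_X$. By induction, $f_t\le(Z^2(1-1/h)^t+\eta)\psi$. For $t=h\ell$ this is at most $2h\eta\rho_X$.
\qed\end{proof}

\subsection{Guessing at a Given Scale}

Algorithm~\ref{alg:guess} searches for the value of a state $r$ in a window whose width is proportional to a given distance $\lambda$. This is why the number of bisection steps does not depend on the probabilities. By Lemma~\ref{lem:bisect}, it is an operator.

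\begin{algorithm}[t]
\caption{The operator $\op{Guess}(r,\lambda,A)$ applied to $v$}\label{alg:guess}
\begin{algorithmic}[1]
\State $v\gets\op{Spread}(v)$;\quad $\Delta\gets Z^3\lambda$;\quad $g\gets\Delta\lfloor v(r)/\Delta\rfloor$
\For{$\ell$ steps}
\State $o\gets A(v[r=g+\Delta])(r)$ \Comment{Test the guess}
\State \textbf{if} $o>g+\Delta$ \textbf{then} $g\gets g+\Delta$ \Comment{Accept it}
\State $\Delta\gets\Delta/2$
\EndFor
\State \Return $v[r=\max\{v(r),g\}]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guess}
If $A$ is sound and $\lambda>0$, then $\op{Guess}(r,\lambda,A)$ is sound. Moreover, let $X\supseteq T$, $Y$ and $\{r\}$ be disjoint. Suppose that $A_1$ serves $(y,X\cup\{r\})$ for all $y\in Y$ and that $A_2$ serves $(r,X\cup Y)$, all within $\eta\ge\eta_0$. Then $\op{Guess}(r,\dist(r,X),A_1;A_2)$ serves $(r,X)$ within $Z^2\eta$.
\end{lemma}
\begin{proof}
Let $v\le\val+c$ and consider a guess $\gamma\ge\val(r)+c$. Then $v[r=\gamma]\le\val+(\gamma-\val(r))$, so $o\le\gamma$ and the guess is rejected. This proves soundness.

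Let $u$ be the initial deficit. Start $M$ at $r$ and run it until $X\cup Y$. Let $p>0$ be the probability that from there it reaches $X$ before $r$. The strong Markov property gives $\rho_{X\cup Y}(r)=p\rho_X(r)$ and, for every vector $f$,
\[
H_{X\cup Y}H_{X\cup\{r\}}f(r)=(1-p)f(r)+pH_Xf(r).
\]
Since $\rho_{X\cup\{r\}}(y)\le nW\dist(y,r)$, Lemma~\ref{lem:metric}(b) gives
\[
H_{X\cup Y}\rho_{X\cup\{r\}}(r)\le n^3W\rho_{X\cup Y}(r).
\]
The outcome of a guess $\gamma$ therefore satisfies
\[
a(r)-o\le(1-p)(a(r)-\gamma)+p\bigl(H_Xu(r)+(1+n^3W)\eta\rho_X(r)\bigr).
\]
So every guess below $\gamma_0=a(r)-H_Xu(r)-(1+n^3W)\eta\rho_X(r)$ is accepted.

Initially $\Delta\ge Z^2\rho_X(r)$ by Lemma~\ref{lem:metric}(c), so Lemma~\ref{lem:basic}(b) gives $g+2\Delta\ge v(r)+\Delta\ge\gamma_0$. Each step preserves the inequality $g+2\Delta\ge\gamma_0$, whether it accepts or rejects. At the end, $2\Delta\le2^{1-\ell}Z^3n^2\rho_X(r)\le\eta\rho_X(r)$. Hence $a(r)-g\le H_Xu(r)+(2+n^3W)\eta\rho_X(r)$, and $2+n^3W\le Z^2$.
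\qed\end{proof}

\subsection{Algorithm for MDPs}

Fix an integer $B$ with $2\le B\le n$, and a nonempty set $U\subseteq N$. Call a ball of the metric space $(U,\dist)$ \emph{heavy} if it has more than $|U|/B$ states. Let $I$ contain one state from each minimal heavy ball. These balls are disjoint, so $|I|<B$. If $|U|<B$, then $I=U$. The \emph{block} of $y\in U\setminus I$ is
\[
D_y=\{z:\dist(y,z)<\dist(y,(S\setminus U)\cup I)\}.
\]
It is a ball inside $U$ that avoids $I$. Therefore $|D_y|\le|U|/B$.

Given $U$ and $I$, we define $\op{Lift}(A,h)$. Put $A'=\op{Repeat}(A,h);A$. Then $\op{Lift}(A,h)$ applies $A'$, followed by $\op{Guess}(r,\lambda,A')$ for every $r\in I$ and every
\[
\lambda\in\{\dist(r,S\setminus U)\}\cup\{\dist(r,y):y\in I\setminus\{r\}\}.
\]
Algorithm~\ref{alg:solve} builds the operator that solves $U$.

\begin{algorithm}[t]
\caption{Construction of the operator $\op{Solve}(U)$}\label{alg:solve}
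\begin{algorithmic}[1]
\State Compute $I$ and the distinct blocks $D_1,\dots,D_j$
\State $A\gets\op{Sweep}$
\If{$I\ne U$}
\State $A\gets\op{Lift}(\op{Sweep};\op{Solve}(D_1);\dots;\op{Solve}(D_j),\ Z^2)$\label{line:blocks}
\EndIf
\For{$\lceil6\log B\rceil$ steps}
\State $A\gets\op{Lift}(A,2B)$\label{line:small}
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

For $J\subseteq I$, write $\bar J=J\cup(S\setminus U)$. Say that an operator \emph{reduces $U$ to $J$ within $\eta$} if it serves $(s,\bar J\setminus\{s\})$ within $\eta$ for all $s\in U$.

\begin{lemma}\label{lem:lift}
Let $J\subseteq I$ and $Y\subseteq U\setminus J$. Suppose that $A$ satisfies the hypotheses of Lemma~\ref{lem:repeat} with $X=\bar J$ and $h\le Z^2$. Suppose also that $A$ serves $(s,(\bar J\cup Y)\setminus\{s\})$ within $\eta$ for all $s\in U\setminus Y$. Then $\op{Lift}(A,h)$ reduces $U$ to $J$ within $Z^5\eta$.
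\end{lemma}
\begin{proof}
By Lemma~\ref{lem:repeat}, $\op{Repeat}(A,h)$ serves $(y,\bar J)$ within $Z^3\eta$ for $y\in Y$. For $s\in U\setminus(Y\cup J)$, apply Lemma~\ref{lem:basic}(d) to $A'$. For $r\in J$, apply Lemma~\ref{lem:guess} with $X=\bar J\setminus\{r\}$; the distance $\dist(r,X)$ is one of the values $\lambda$ that are tried. Lemma~\ref{lem:basic}(c) combines the three cases.
\qed\end{proof}

\begin{lemma}[Correctness]\label{lem:solve}
$\op{Solve}(N)$ serves $(s,T)$ within $\eps/2$ for all $s\in N$.
\end{lemma}
\begin{proof}
We show by induction on $|U|$ that $\op{Solve}(U)$ reduces $U$ to $\emptyset$ within $Z^{5i}\eta_0$, where $i$ is the nesting depth of $\op{Lift}$ in it.

\emph{Before the loop, $A$ reduces $U$ to $I$.} If $I=U$, this is Lemma~\ref{lem:basic}(a). Otherwise apply Lemma~\ref{lem:lift} with $J=I$, $Y=U\setminus I$ and $X_y=S\setminus D_y$. The recursive operators and $\op{Sweep}$ serve the required pairs, so it remains to check~\eqref{eq:trace}. Each $Q$-step from $y$ uses an edge leaving $D_y$. By the ultrametric inequality, the ends of that edge are at distance at least $\dist(y,\bar I)$. Lemma~\ref{lem:metric}(b,c) now gives
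\[
\sum_tQ^t(y,y)\le\frac{n^2\rho_{\bar I}(y)}{\dist(y,\bar I)}\le n^3W .
\]
Summing over $y$ gives at most $n^4W\le Z^2$.

\emph{Each step of the loop removes an eighth of the remaining states.} Suppose that $A$ reduces $U$ to $J'$. For $y\in J'$, let $Q'(y,\cdot)$ be the law of the first state in $\bar{J'}\setminus\{y\}$, starting from $y$. Sample each state of $J'$ independently with probability $1/4$. Let $Y$ consist of the sampled states $y$ for which $Q'(y,\cdot)$ gives the sample mass at most $1/2$. Since $Q'(y,y)=0$, Markov's inequality shows that each $y$ lies in $Y$ with probability at least $1/8$. Fix an outcome with $|Y|\ge|J'|/8$.

Take $J=J'\setminus Y$ and $X_y=\bar{J'}\setminus\{y\}$. The rows of $Q$ sum to at most $1/2$, so~\eqref{eq:trace} holds with $h=2B$. By Lemma~\ref{lem:lift}, the next operator reduces $U$ to $J$. The sets $J$ occur only in the analysis, since $\op{Lift}$ tries all of $I$. After $\lceil6\log B\rceil$ steps, $J$ is empty.

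The recursion has at most $1+\log_Bn\le2\log_Bn$ levels. Each level adds at most $8\log B$ nested lifts. Hence $i\le L$, and $Z^{5L}\eta_0=\eps/2$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Apply $\op{Solve}(N)$ to the vector that equals $w$ on $T$ and $0$ on $N$. By soundness, the output is at most $\val$. The initial deficit vanishes on $T$, and $\rho_T\le1$. By Lemmas~\ref{lem:mix} and~\ref{lem:solve}, the output is at least $a-\eps/2\ge\val-\eps$.

Count the size of each basic operator as $\Theta(n^2)$. Then $\op{Lift}(\cdot,h)$ multiplies size by $O(B^2\ell^2h)$. Along a branch of the recursion, line~\ref{line:small} contributes a factor $(B\ell)^{O(\log n)}$ in total. Line~\ref{line:blocks} contributes a factor $Z^{O(1)}$ at most $\log_Bn$ times, and never if $B=n$. The size is thus
\[
n^{O(\log B+\log\Lambda+\Lambda/\log B)},
\]
and the last term of the exponent is absent if $B=n$. The choice $B=n$ gives exponent $O(\log(n\Lambda))$. The choice $B=\min\{n,2^{\lceil\sqrt\Lambda\rceil}\}$ gives exponent $O(\sqrt\Lambda)$.
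\qed\end{proof}

\section{Lower Bound for Monotone Programs}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $0<\eps\le1/n$, there is a stopping MDP with at most $n$ states and a state $s_0$ such that every monotone program that $\eps$-approximates $\val(s_0)$ has size
\[
n^{\Omega\left(\min\left\{\sqrt{\log(1/\eps)/\log\log n},\ \log n/\log\log n\right\}\right)} .
\]
All probabilistic states of this MDP toss fair coins.
\end{theorem}

\paragraph{Outline.}
We define an infeasible system of linear constraints on a tree. We give an adversary that hides the contradiction for many rounds from a questioner who remembers few variables. We then encode the system in an MDP, and show that a small monotone program would defeat the adversary. The levels of the tree are cut into groups of $k$. The precision of the weights depends only on $k$, whereas the lower bound grows with the whole depth.

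Notation is local to this section. Fix a small constant $c>0$, let $\nu=\log\log n$, and put
\begin{gather*}
\tau=\bigl\lceil c\min\{\sqrt{\nu\log(1/\eps)},\log n\}\bigr\rceil,\qquad
k=\lceil\tau/\nu\rceil,\qquad D=6\lceil c\log n/\tau\rceil,\\
d=kD,\qquad r=d/6,\qquad b=3r(3r+1),\qquad m=db,\\
q=2^\tau,\qquad K=4mq,\qquad R=K^k .
\end{gather*}
As $n$ grows, $k$ tends to infinity and $q$ exceeds every fixed power of $\log n$. For large $n$ we have, with absolute implied constants,
\begin{equation}\label{eq:par}
d=\Theta(c\log n/\nu),\qquad b^dq^{2D+2}=n^{O(c)},\qquad R=(1/\eps)^{O(c^2)} .
\end{equation}

\subsection{Constraints on a Tree}

Consider the complete $b$-ary tree of depth $d$. Its leaves are the strings $s\in[b]^d$, and $s_{\le j}$ is the ancestor of $s$ at depth $j$. A \emph{direction} is a pair $e=(j,\beta)\in[d]\times[b]$. The leaf $s^e$ is $s$ with its $j$-th symbol replaced by $\beta$.

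Each node $t$ at depth $k,2k,\dots,Dk$ carries a \emph{height variable} $z_t$. Each leaf $s$ also carries a \emph{claim variable} $z'_s$. All variables range over $\ZZ^m$. The coordinates of a claim are indexed by directions. Of a height variable we use only the first coordinate, which we also denote by $z_t$. Put
\[
U(s)=\sum_{i=1}^DK^{-ik}z_{s_{\le ik}} .
\]
There is a constraint for every leaf $s$, and one for every leaf $s$ and direction $e=(j,\beta)$. Each constraint $C$ has the form $L_C+g_C\le0$, where
\begin{align*}
L_s&=-\sum_ez'_s(e), & g_s&=1,\\
L_{s,e}&=z'_s(e)-K^j\bigl(U(s^e)-U(s)\bigr), & g_{s,e}&=-1/(2m).
\end{align*}
A constraint involves at most $2D+1\le2r$ variables. The sum of all the forms $L_C$ is zero and the sum of all the offsets $g_C$ is positive, so the system is infeasible.

\subsection{The Adversary}

\begin{definition}[Game]
Initially no variable is held. In each round the questioner names $2r$ variables that are not held. The adversary gives them values, and they become held. The questioner then releases all but at most $r$ of the held variables. The adversary loses if it cannot answer, or if the held values ever violate a constraint whose variables are all held.
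\end{definition}
At most $3r$ variables are held at any time. A node is \emph{marked} if it is the root or its subtree carries a held variable, including those just named. The \emph{lifetime} of a marked node consists of the rounds since it last became marked, including that round.

The adversary stores an integer $\mathrm{top}(t)$ for each marked node $t$, and a \emph{height} $h(t)$ if $t$ is not the root. Both are discarded when the mark disappears. It fixes a partition of $[b]$ into $3r+1$ groups of size $3r$, and answers as follows.
\begin{enumerate}
\item From the root downwards, each newly marked node $t$ gets $h(t)=\mathrm{top}(t')$, where $t'$ is its parent, and $\mathrm{top}(t)=0$. Call a marked non-root node \emph{available} if its height is below $q$ and no marked sibling has smaller height.
\item A named height variable at a node $t$ of depth $ik$ gets the first coordinate $\sum_{j=(i-1)k+1}^{ik}K^{ik-j}h(t_{\le j})$. Its other coordinates are zero.
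\item For a named claim $z'_s$, let $s_{\le j}$ be the deepest available node on the path to $s$. If there is none, give up. Set $\mathrm{top}(s_{\le j-1})=h(s_{\le j})+1$. Take the first group that contains no marked child of $s_{\le j-1}$, and set $z'_s(j,\beta)=1$ for $\beta$ in that group. Set $z'_s(j',\beta)=-1$ whenever the $\beta$-th child of $s_{\le j'-1}$ is marked and has smaller height than $s_{\le j'}$. All other coordinates are zero.
\end{enumerate}
During the lifetime of $t$, the number $\mathrm{top}(t)$ never decreases and is at most $q$. The marked children of $t$ have heights in $\{\mathrm{top}(t)-1,\mathrm{top}(t)\}$. These properties are preserved in step~3 because the chosen child has the smallest height among them. A \emph{position} consists of the held values and the stored numbers at the start of a round.

\begin{lemma}\label{lem:adv}
The adversary does not lose in the first $q^{3r}$ rounds. Its answers lie in $[-R,R]^m$. In a given position, each variable has at most $m$ possible answers, over all sets of variables that may be named.
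\end{lemma}
\begin{proof}
\emph{Constraints.} Marked siblings of nodes on the path to $s$ have disjoint subtrees, and each carries a held variable other than $z'_s$. So a claim has at most $3r-1$ entries $-1$. It has $3r$ entries $1$, and the constraint of $s$ holds.

Suppose that all variables of the constraint $(s,e)$ are held, where $e=(j,\beta)$. We claim that $h(s^e_{\le j})-h(s_{\le j})\ge z'_s(e)$. If $s^e_{\le j}$ has been marked ever since $z'_s$ was answered, this holds by step~3. Otherwise it became marked later and received the current top of its parent. That number is at least $h(s_{\le j})$, and at least $h(s_{\le j})+1$ if $z'_s(e)=1$. By step~2, $U(s)=\sum_{j'}K^{-j'}h(s_{\le j'})$, and likewise for $s^e$. Hence
\[
K^j\bigl(U(s^e)-U(s)\bigr)\ge z'_s(e)-2q/K=z'_s(e)-1/(2m),
\]
as required.

\emph{Answers.} A height variable is at most $2qK^{k-1}\le R$. The height that a node has, or would receive, is determined by the position. A newly marked node never has smaller height than a sibling, so the entries $-1$ of a claim are also determined by the position. The entries $1$ are given by a level and a group, which leaves $d(3r+1)\le m$ options.

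\emph{Duration.} Call a node $t$ \emph{blocked} if, after step~1, its subtree contains a marked leaf whose path has no available node strictly below $t$. We prove the following by induction on $i$. If a node $t$ at depth $d-i$ is blocked, and its subtree carried at most $\omega$ held variables throughout its lifetime, then that lifetime has at least $q^{i+1-\omega}$ rounds.

For $i=0$ this holds since $\omega\ge1$. For $i>0$, the child $t'$ on the witnessing path is blocked and not available. There are two cases.

Suppose that $t'$ has a marked sibling of smaller height. As $\mathrm{top}(t)$ never decreases, that sibling was marked throughout the lifetime of $t'$. The subtree of $t'$ thus carried at most $\omega-1$ held variables. By induction, the lifetime of $t'$ has at least $q^{i+1-\omega}$ rounds.

Suppose instead that $h(t')=q$. Then $\mathrm{top}(t)$ was raised from $\eta$ to $\eta+1$ for each $\eta=0,\dots,q-1$. At that raise, a child of height $\eta$ was the deepest available node on some path, so it was blocked. It had become marked while $\mathrm{top}(t)=\eta$, hence in a round strictly after the previous raise, if any. The lifetimes of these $q$ children, taken up to their raises, are therefore disjoint. By induction each has at least $q^{i-\omega}$ rounds.

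The adversary gives up only if the root is blocked. This takes at least $q^{d+1-3r}>q^{3r}$ rounds.
\qed\end{proof}

\subsection{The Hard MDP}

Put $R_1=5mR$, $\bar g=1/(2m+2)$, $\lambda=\bar g/(8R_1)$ and $\Gamma=4mR_1$. A \emph{copy} $\hat s$ of a leaf $s$ assigns a \emph{pointer} in $[q]$ to each of the $D+1$ variables on the path to $s$. The MDP is as follows.
\begin{itemize}
\item At $s_0$, the controller picks a copy of one fixed leaf.
\item A copy $\hat s$ is a probabilistic state. It moves to its own target with probability $\lambda/F$. For each $e=(j,\beta)$, it moves to the decision state $(\hat s,e)$ with probability $(K^j+\lambda)/F$. Here $F$ is the normalizing constant.
\item At $(\hat s,e)$, the controller picks a copy $\hat s'$ of $s^e$ that agrees with $\hat s$ on their common variables. The probabilistic state $(\hat s,e,\hat s')$ then moves to its own target with probability $\lambda/(K^j+\lambda)$, and to $\hat s'$ otherwise.
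\end{itemize}
The MDP is stopping. Each target $t$ determines a constraint $C(t)$, namely $s$ or $(s,e)$, and a pointer for every variable of that constraint.

All distributions have polylogarithmic support and rational probabilities with polylogarithmically many bits. Each can be simulated by polylogarithmically many fair-coin states: draw an integer bit by bit, compare it with the cumulative numerators, and restart if it is too large. By~\eqref{eq:par}, the resulting MDP has at most $n$ states when $c$ is small.

Let $A=\{0,\dots,4mR\}^m$ and $A^+=\{-R,\dots,4mR+R\}^m$, so that $|A^+|\le2|A|$. A \emph{selection} $x$ gives each variable $i$ a pointer $p_i\in[q]$ and a \emph{mask} $a_i\in A$. A \emph{table} $y$ gives each variable $i$ and pointer $p$ an entry $y_{i,p}\in A^+$. Together they define the assignment
\[
z(x,y)_i=a_i-y_{i,p_i}.
\]
Let $y[t]$ assign to each variable of $C(t)$ its entry at the pointer of $t$. Define weights
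\[
w_y(t)=\frac12+\frac{L_{C(t)}(y[t])}{\Gamma},\qquad
w^x(t)=\frac12+\frac{L_{C(t)}(a)+g_{C(t)}}{\Gamma},
\]
except that $w^x(t)=0$ if some pointer of $t$ differs from the corresponding pointer of $x$.

\begin{lemma}\label{lem:mdp}
There is a number $\theta$ such that the following hold for all selections $x$ and tables $y$.
\begin{enumerate}
\item[(a)] The weights $w^x$ and $w_y$ lie in $[0,1]$.
\item[(b)] If $w^x(t)>w_y(t)$, then $z(x,y)$ violates $C(t)$.
\item[(c)] $\val(s_0)>\theta+\eps$ under $w^x$, and $\val(s_0)<\theta-\eps$ under $w_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All masks and entries are bounded by $R_1$, so $|L_s|\le mR_1$. In $U(s^e)-U(s)$ the terms with $ik<j$ cancel. Hence $|L_{s,e}|\le R_1+2R_1\sum_{ik\ge j}K^{j-ik}\le5R_1\le mR_1$.

(b) The pointers of $t$ must be those of $x$. By linearity, $\Gamma(w^x(t)-w_y(t))=L_{C(t)}(z(x,y))+g_{C(t)}$.

(c) Fix a table $y$ and a strategy. The table gives every copy a number $U(\hat s)$, with $|U(\hat s)|\le R_1$. Let $\hat s_e$ be the copy chosen at $(\hat s,e)$. A \emph{phase} runs from a copy to the next copy or to a target. A phase from $\hat s$ reaches $\hat s_e$ through direction $e=(j,\beta)$ with probability $K^j/F$. It ends in each of $m+1$ targets with probability $\lambda/F$.

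The offsets of these targets average to $\bar g$. So the final target $t$ satisfies $\EE g_{C(t)}=\bar g$. The forms of these targets sum to $-\sum_eK^j(U(\hat s_e)-U(\hat s))$. The expected contribution of a phase to $L_{C(t)}(y[t])$ is therefore $-\lambda$ times the expected change of $U$, where a final phase counts as no change. The number of phases has finite expectation, so the changes telescope:
\[
\bigl|\EE L_{C(t)}(y[t])\bigr|=\lambda\bigl|\EE[U(\text{last copy})-U(\text{first copy})]\bigr|\le2\lambda R_1=\bar g/4 .
\]
Thus the value under $w_y$ is at most $1/2+\bar g/(4\Gamma)$.

Under $w^x$, let the controller follow the pointers of $x$, and apply the same identity to the table $y_{i,p}=a_i$. The value is at least $1/2+3\bar g/(4\Gamma)$. Take $\theta=1/2+\bar g/(2\Gamma)$. The margin is $\bar g/(4\Gamma)\ge1/(320m^3R)$. By~\eqref{eq:par} and $\eps\le1/n$, it exceeds $\eps$ when $c$ is small.
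\qed\end{proof}

\subsection{From Programs to the Game}

\begin{lemma}\label{lem:lifting}
Suppose that the output of a monotone program on every $w^x$ is larger than its output on every $w_y$. Then its size exceeds $q^{r/2}/2$.
\end{lemma}
The questioner walks from the output towards an input, always at a gate that is larger on some selections than on one fixed table. If the program is small, a rich family of such selections can be described by at most $r$ variables. The family is rich enough to reproduce the adversary's next answer, although the masks range over far more than $q$ values. At an input, Lemma~\ref{lem:mdp}(b) yields a violated constraint. The complete proof is in Appendix~\ref{app}.

\begin{proof}[of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:mdp}(a,c), Lemma~\ref{lem:lifting} applies to every program that $\eps$-approximates $\val(s_0)$. By~\eqref{eq:par}, $q^{r/2}=2^{\tau d/12}=n^{\Omega(\tau/\nu)}$, which is the stated bound.
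\qed\end{proof}

\subsection{Constant Error}

\begin{corollary}\label{cor:const}
For all large $n$, there is a stopping MDP with at most $n$ states, an initial state, a winning target, and a set of optional decision edges with the following property. Suppose that a monotone program reads one bit per optional edge, saying whether it is present. Suppose that it outputs $1$ when the maximal winning probability is at least $2/3$, and $0$ when it is at most $1/3$. Then its size is $n^{\Omega(\sqrt{\log n/\log\log n})}$. In particular, this holds for circuits of AND and OR gates.
\end{corollary}
\begin{proof}
Take the hard MDP for $n_0=\lfloor n^{1/7}\rfloor$ and $\eps=1/n_0$. Replace each target $t$ by a decision state with a mandatory edge to failure. For $i\in[2n_0]$, add an optional edge to a state that succeeds with probability $i/(2n_0)$. Given $w$, let this edge be present if $w(t)\ge i/(2n_0)$. The best success probability $p$ then lies in $[\val(s_0)-\eps/2,\val(s_0)]$.

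Run this MDP $3n_0^2$ times, counting runs and successes in the state, and win if the fraction of successes is at least $\theta$. This uses $O(n_0^6)$ states. The number of successes is stochastically at most binomial with parameter $p$, and an optimal strategy attains this. By Chebyshev's inequality and Lemma~\ref{lem:mdp}(c), the winning probability is at least $2/3$ for $w^x$ and at most $1/3$ for $w_y$. Each bit is a monotone function of one weight, so Lemma~\ref{lem:lifting} applies.
\qed\end{proof}

\section{Conclusion and Future Works}

When preprocessing does not see the weights, the worst-case cost of monotone VI on stopping MDPs at error $1/n$ is $n^{(\log n)^{1/2\pm o(1)}}$. Guessing attains this bound, and no other monotone operation improves on it. The $\log\log n$ factors in the exponent remain to be settled. We also do not know whether a purely graph-theoretical preprocessing can match Theorem~\ref{thm:upper}, or whether polynomial size is possible for constant error when only the weights vary.

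\appendix
\section{Complete Proofs}\label{app}

\begin{proof}[of Lemma~\ref{lem:metric}]
Put $g(y)=G_X(s,y)/\pi(y)$ for $y\notin X$. For $y\ne s$ we have $\pi(y)g(y)=\sum_{z\notin X}x(z,y)g(z)$, and the coefficients on the right sum to at most $\pi(y)-1$. So $g$ attains its maximum at $s$, that is,
\begin{equation}\label{eq:green}
G_X(s,y)\le\rho_X(s)\pi(y).
\end{equation}

(a) This is~\eqref{eq:green}, since $G_X(s,y)=\PP_s(\text{visit $y$ before $X$})\,G_X(y,y)$.

(b) By~\eqref{eq:green}, an edge $(y,z)$ is used at most $\rho_X(s)x(y,z)$ times in expectation. Each edge inside $N$ has $x(y,z)\dist(y,z)\le1$. The edges into $T$ carry total flow $|N|$. Hence $\sum x(y,z)\dist(y,z)\le|N|(|N|-1)+|N|\le n^2$.

(c) The lower bound follows from (b). For the upper bound, merge $T$ into one state $\bot$ that moves to a uniformly random state of $N$. This chain is irreducible, and $\pi$ with $\pi(\bot)=|N|$ is a stationary measure. For $y\ne z$, let
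\[
R(y,z)=\frac1{\pi(y)\,\PP_y(\text{visit $z$ before returning to $y$})} .
\]
In every finite irreducible chain, reversible or not, $R(y,z)$ is the expected commute time between $y$ and $z$ divided by the total mass of $\pi$~\cite[Corollary~2.8]{AF}. So $R$ is symmetric and satisfies the triangle inequality. An edge $(y,z)$ inside $N$ has $R(y,z)\le1/x(y,z)\le W/\capa(y,z)$. Similarly $R(\bot,s)\le1$.

Now $1/\rho_X(s)=\pi(s)\,\PP_s(\text{visit $X$ before returning to $s$})$. Hence $\rho_X(s)\le R(s,z)$ for $z=\bot$ and for every $z\in X\cap N$. The first choice gives $\rho_X(s)\le1$. If $\dist(s,X)<1$, take a nearest $z\in X$ and sum $R$ along a simple path that realizes the distance.

(d) Let $f\in\{a,\val\}$. Pairs involving a target are at distance $1$, so consider distinct $s,y\in N$, and take $X=T\cup\{y\}$. The vector $\sigma=f-Mf$ is nonnegative on $N$, and
\[
\sum_{z\in N}\pi(z)\sigma(z)=\sum_{z\in N}(f(z)-a(z))\le n .
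\]
By~\eqref{eq:green}, $f(s)-H_Xf(s)=\sum_zG_X(s,z)\sigma(z)$ lies in $[0,n\rho_X(s)]$. Also, $|H_Xf(s)-f(y)|$ is at most the probability of reaching $T$ before $y$. By~\eqref{eq:green}, this probability is at most $\rho_X(s)$ times the flow into $T$, hence at most $n\rho_X(s)$. With (c), $|f(s)-f(y)|\le2n\rho_X(s)\le Z\dist(s,y)$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:lifting}]
Put $\kappa=\sqrt q$ and suppose that the program has at most $\kappa^r/2$ gates. Write $G(x)$ and $G(y)$ for the values of a gate $G$ on $w^x$ and $w_y$.

\paragraph{Dense Families.}
Let $\mu$ be the uniform measure on selections. A \emph{partial selection} $\xi$ gives pointers and masks to some variables, and $|\xi|$ is their number. A nonempty family $\mathcal F$ of selections is \emph{dense over $\xi$} if all its members extend $\xi$ and, for every partial selection $\xi'$ on other variables, the fraction of $\mathcal F$ that extends $\xi'$ is at most $(\kappa/(q|A|))^{|\xi'|}$.

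Every set $\mathcal E$ with $\mu(\mathcal E)\ge\kappa^{-r}$ contains a family that is dense over some $\xi$ with $|\xi|\le r$. Indeed, choose $\xi$ to maximize $\mu(\mathcal E\mid\xi)\kappa^{-|\xi|}$, and take the members of $\mathcal E$ that extend $\xi$. Comparison with the empty partial selection gives $|\xi|\le r$. Comparison with $\xi\cup\xi'$ gives the density condition.

\paragraph{Cores.}
Process the gates in order. Let $\mathcal X_G$ be the set of selections that are good at all gates before $G$, where goodness is defined as follows. Call $\xi$ a \emph{core} of $G$ if $|\xi|\le r$ and some subfamily of $\mathcal X_G$ is dense over $\xi$. Among these subfamilies, let $\mathcal F(G,\xi)$ maximize the smallest value of $G$ on its members, and let $\theta(G,\xi)$ be that value. A selection $x\in\mathcal X_G$ is \emph{good at $G$} if it extends a core $\xi$ with $\theta(G,\xi)\ge G(x)$. Fix one such core and call it $\xi_G(x)$.

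The members of $\mathcal X_G$ that are not good at $G$ have measure below $\kappa^{-r}$. Otherwise they would contain a dense family as above, and its member with the smallest value of $G$ would be good. Hence $\mu(\mathcal X_G)\ge1/2$ for every $G$. Since $\kappa\ge2$, the empty partial selection is a core of the output gate.

\paragraph{Questions.}
A \emph{situation} consists of a gate $G$, a core $\xi$ of $G$, and a position that holds exactly the variables of $\xi$ and can be reached in fewer than $q^{3r}$ rounds. Gates, cores and positions all have descriptions of polylogarithmic length. So there are at most $\exp((\log n)^{O(1)})$ situations.

Fix a situation and let $\mathcal F=\mathcal F(G,\xi)$. For $x\in\mathcal F$, define a set $J(x)$ of variables. If $G$ is the input $w(t)$, take the variables of $C(t)$. If $G$ has arguments $G'$ and $G''$, take the variables of $\xi_{G'}(x)$ and $\xi_{G''}(x)$. In both cases, remove the variables of $\xi$ and add other unheld variables until $|J(x)|=2r$. Let $\zeta(x)$ be the adversary's answer to $J(x)$, and define the \emph{pattern}
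\[
\Pi_x=\{(i,\,p_i,\,a_i-\zeta(x)_i):i\in J(x)\}.
\]
The third components lie in $A^+$. Identify a table $y$ with its set of triples $(i,p,y_{i,p})$. Then $\Pi_x\subseteq y$ says exactly that $z(x,y)$ equals $\zeta(x)$ on $J(x)$.

\paragraph{One Table Suits All Situations.}
We bound the probability that a uniformly random table contains no pattern $\Pi_x$, $x\in\mathcal F$. Replace the table by a random set that includes each triple independently with probability $\alpha=1/|A^+|$. This can only increase that probability. To see this, replace one cell $(i,p)$ at a time, conditioning on the others. A pattern uses the cell at most once. If no pattern is present yet and $j$ entries of the cell would complete one, then a uniform entry does so with probability $j\alpha\ge1-(1-\alpha)^j$.

For a random set with independent elements, Janson's inequality~\cite{Jan} bounds the probability that no $\Pi_x$ is present by $\exp(-M_1^2/(2M_2))$. Here $M_1=\sum_x\PP(\Pi_x\text{ is present})$, and $M_2$ is the sum of $\PP(\Pi_x\cup\Pi_{x'}\text{ is present})$ over ordered pairs with $\Pi_x\cap\Pi_{x'}\ne\emptyset$, including $x=x'$.

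Let $Q\subseteq\Pi_x$. By Lemma~\ref{lem:adv}, the condition $Q\subseteq\Pi_{x'}$ leaves one pointer and at most $m$ masks of $x'$ at each variable of $Q$. By density, it holds for at most a fraction $(m\kappa/(q|A|))^{|Q|}$ of the $x'\in\mathcal F$. Since $|A^+|\le2|A|$ and $rm/\kappa$ tends to zero,
\[
\frac{M_2}{M_1^2}\le\sum_{j=1}^{2r}\binom{2r}{j}\Bigl(\frac{m\kappa}{\alpha q|A|}\Bigr)^j
\le\Bigl(1+\frac{2m}{\kappa}\Bigr)^{2r}-1\le\frac{8rm}{\kappa}.
\]
The failure probability is at most $\exp(-\kappa/(16rm))$. The number $\kappa$ exceeds every fixed power of $\log n$. By a union bound, some table $y$ contains a pattern in every situation. Fix this table.

\paragraph{The Play.}
We maintain a situation in which the held values are those given by $\xi$ and $y$, and $\theta(G,\xi)>G(y)$. By hypothesis, this holds at the output gate with the empty core and the initial position.

Choose $x\in\mathcal F(G,\xi)$ with $\Pi_x\subseteq y$, and name $J(x)$. All held values now agree with $z(x,y)$, and $G(x)>G(y)$. If $G$ is not an input, monotonicity gives an argument $G'$ with $G'(x)>G'(y)$. Keep only the variables of $\xi_{G'}(x)$. The invariant holds at $G'$, since $\theta(G',\xi_{G'}(x))\ge G'(x)$.

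Each round moves to an earlier gate. So within $\kappa^r/2<q^{3r}$ rounds, we play a round at an input $w(t)$. There $w^x(t)>w_y(t)$, and all variables of $C(t)$ are held. By Lemma~\ref{lem:mdp}(b) they violate $C(t)$, which contradicts Lemma~\ref{lem:adv}.
\qed\end{proof}

\end{document}
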